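# The Growth of Classes of $\{0,\dots,n\}$-Valued Functions of Given Natarajan Dimension

Claude

*Autonomous unpublished manuscript*

We determine the exponent of the number of labels in Sauer's lemma for the Natarajan dimension. A class with $k=n+1$ labels and Natarajan dimension $d$ has at most $(emk^2/2d)^d$ behaviors on $m\ge d$ points. For the pseudo-dimension, the graph dimension, and the DS dimension, the corresponding bound has $k$ in place of $k^2$. Whether the square is needed has been open since the work of Haussler and Long and of Fischer and Matoušek. We show that it is. For every $d\ge1$ and every $m\ge dk^2$ we construct a class of Natarajan dimension at most $d$ with $(mk^{2-o(1)}/d)^d$ behaviors. We also show that the exponent is at most 1 for every distinguisher that avoids the null symbol, and that every exponent between 1 and 2 occurs for some distinguishers. As applications we obtain, to first order, the largest small-scale metric entropy and the largest minimax logarithmic loss of a class of given Natarajan dimension.

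## 1. INTRODUCTION

A combinatorial dimension usually enters learning theory through a bound on the number of ways in which a class can label a sample. For binary functions this bound is Sauer's lemma [12], and it is exact. For functions with $k=n+1$ values, Ben-David, Cesa-Bianchi, Haussler, and Long [1] attached a dimension to each family $\Psi$ of maps from the labels to $\{0,1,*\}$. They proved that it characterizes learnability exactly when $\Psi$ is a *distinguisher*, that is, when it separates every two labels. The smallest of these dimensions is Natarajan's [10]. Their comparison of all the others with it rests on one inequality [1, Theorem 9], due to Haussler and Long [9]: if $S\subseteq\{0,\dots,n\}^m$ has Natarajan dimension at most $d$, where $1\le d\le m$, then

$$|S|\le\sum_{i=0}^d\binom mi\binom k2^{i}\le\left(\frac{emk^2}{2d}\right)^d. \tag{1}$$

For the pseudo-dimension and the graph dimension, Haussler and Long found the exact maximum, which is the same sum with $k-1$ in place of $\binom k2$. For the Natarajan dimension they left a gap of order $k^d$.

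Fischer and Matoušek [6] studied this gap. For $d=1$ they raised the lower bound from order $mk$ to order $mk^{3/2}$. They also singled out the case $m=3$, for which they proved an upper bound of $(1+o(1))k^{7/4}$. Coulter, Matthews, and Timmons [2] constructed $(1-o(1))k^{5/3}$ functions in that case. Gluing copies of their example, as in Lemma 7 below, gives $(cmk^{5/3}/d)^d$ functions for a constant $c>0$. This is the best lower bound we know of in the literature. Recently Hanneke, Meng, Moran, and Shaeiri [8] proved the exact bound, again with $k-1$, for the DS dimension of Daniely and Shalev-Shwartz [3]. They pointed to the link with Turán-type problems as an obstacle to sharp bounds for the Natarajan dimension and its list versions.

Our main result (Theorem 3) is that the exponent of $k$ in (1) is optimal for every $d$, including $d=1$. The construction is explicit, and it avoids the Turán-type problems by using many coordinates. Its basic step (Lemma 5) roughly squares both the number of labels and the number of functions per coordinate. This step packs many copies of a given class into a larger domain, in such a way that any two coordinates lie together in at most one copy. The use of finite planes goes back to [6]. The first-difference function, which we use to extend each copy to the rest of the domain, is a standard tool of the partition calculus [5].

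Section 2 contains the combinatorial results. Section 3 applies them to metric entropy and to prediction under logarithmic loss. Section 4 lists what remains open.

## 2. THE GROWTH FUNCTION

Throughout, $k=n+1\ge2$, and $\log$ is to base 2. Let $\Psi$ be a family of maps from $\{0,\dots,n\}$ to $\{0,1,*\}$. A set $S\subseteq\{0,\dots,n\}^m$ *$\Psi$-shatters* the indices $i_1<\dots<i_r$ if there are $\psi_1,\dots,\psi_r\in\Psi$ with

$$\{0,1\}^r\subseteq\{(\psi_1(s_{i_1}),\dots,\psi_r(s_{i_r})):\bar s\in S\}.$$

The largest such $r$ is $\Psi\text{-dim}(S)$. We identify a class of functions on $m$ points with a set of vectors. The dimension of a class on an arbitrary domain is the supremum of the dimensions of its finite restrictions. Let

$$G_\Psi(m,d)=\max\{|S|:S\subseteq\{0,\dots,n\}^m,\ \Psi\text{-dim}(S)\le d\}.$$

Say that $\psi$ *splits* a set $A$ of labels if it takes both of the values 0 and 1 on $A$. Then $\Psi$ is a distinguisher if each pair of labels is split by one of its members. We call $\Psi$ *total* if none of its members takes the value $*$.

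The Natarajan dimension is the $\Psi_N$-dimension, where $\Psi_N$ consists of the maps that send one label to 0, another to 1, and all the rest to $*$.

### 2.1. Upper Bounds

We first record the usual induction behind (1) in a form that applies to any distinguisher.

**LEMMA 1.** *Let $w:\Psi\to[0,\infty)$ have total weight $W$. Suppose that for each nonempty set $A$ of labels, the maps that split $A$ have total weight at least $|A|-1$. Then*

$$G_\Psi(m,d)\le\sum_{i=0}^d\binom mi W^i .$$

*Proof.* Let $\Psi\text{-dim}(S)\le d$. If $m=0$, then $|S|\le1$. If $d=0$, no map splits the set of values occurring in any coordinate, so again $|S|\le 1$.

Otherwise let $S'$ be the projection of $S$ on the first $m-1$ coordinates. For $\bar p\in S'$ let $A_{\bar p}=\{a:(\bar p,a)\in S\}$, and let $S_\psi$ be the set of $\bar p\in S'$ such that $\psi$ splits $A_{\bar p}$. Then

$$|S|=|S'|+\sum_{\bar p\in S'}(|A_{\bar p}|-1)\le|S'|+\sum_{\psi}w(\psi)|S_\psi|.$$

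If $S_\psi$ is nonempty and shatters some indices, then $S$ shatters those indices together with $m$. Hence $|S_\psi|\le G_\Psi(m-1,d-1)$. Also $|S'|\le G_\Psi(m-1,d)$. Induction and Pascal's identity finish the proof. ∎

**COROLLARY 2.** *Let $\Psi$ be a distinguisher and $m\ge d\ge1$. Then $G_\Psi(m,d)\le(emk^2/2d)^d$. If $\Psi$ is total, then $G_\Psi(m,d)\le(emn/d)^d$.*

*Proof.* For each pair of labels, add weight 1 to some map that splits it. Since $\binom{|A|}2\ge|A|-1$, Lemma 1 applies with $W=\binom k2$.

If $\Psi$ is total, start with the partition of the labels into one part. Repeatedly divide a part of size at least 2 in two by a map that splits it, and add weight 1 to that map. After $n$ steps all parts are singletons. In this process the number of parts meeting $A$ rises from 1 to $|A|$. It rises by at most 1 in each step, and only when the map used splits $A$. So Lemma 1 applies with $W=n$.

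In both cases the sum in Lemma 1 is at most $W^d(em/d)^d$. ∎

The bound with $W=n$ is due to [9] for the pseudo-dimension and the graph dimension. See [11] for a broader family of total distinguishers, treated by linear algebra.

### 2.2. The Main Theorem

Put

$$\Lambda(k)=(16\log k)^{\log\log k}.$$

Then $\Lambda(k)=k^{o(1)}$ as $k\to\infty$.

**THEOREM 3.** *For all $k\ge2$, $d\ge1$, and $m\ge dk^2$,*

$$\left(\frac{mk^2}{64\,\Lambda(k)\,d}\right)^d\le G_{\Psi_N}(m,d)\le\left(\frac{emk^2}{2d}\right)^d .$$

The upper bound is (1). The lower bound is proved in the next two subsections, using the following terminology.

Let $\mathcal F$ be a class of functions from a finite nonempty set $X$ to a finite set $Y$. For distinct $x,x'\in X$, the *pair graph* of $\mathcal F$ at $(x,x')$ is a bipartite graph. Its vertices are a left copy and a right copy of $Y$, and its edges are the pairs $(f(x),f(x'))$ with $f\in\mathcal F$. Call $\mathcal F$ *square-free* if none of its pair graphs contains a 4-cycle. This says exactly that its Natarajan dimension is at most 1. The *density* of $\mathcal F$ is $|\mathcal F|/|X|$.

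### 2.3. Squaring the Number of Labels

For distinct binary strings $u,v$ of equal length, let $\Delta(u,v)$ be the first position at which they differ.

**LEMMA 4.** *Let $u,v,s$ be distinct binary strings of equal length, and put $c=\Delta(u,v)$, $a=\Delta(u,s)$, $b=\Delta(v,s)$. Then*

$$a=b<c,\qquad\text{or}\qquad a=c<b,\qquad\text{or}\qquad b=c<a .$$

*Proof.* The strings $u$ and $v$ agree before position $c$. If $s$ differs from them there, the first case holds. Otherwise $s$ agrees with exactly one of them at position $c$, and one of the other two cases holds. ∎

The point of the lemma is that $a=b=c$ never occurs.

**LEMMA 5.** *Let $q=2^g$ with $g\ge1$, and let $1\le\tau\le q^2$ be an integer. Let $\mathcal F$ be a square-free class with at most $q$ labels on a domain $X$ with $|X|\le q^2$. Then there is a square-free class $\mathcal F'$ with at most $q^2+2g\tau$ labels, on a domain of $q^2|X|$ points, whose density is $\tau$ times that of $\mathcal F$.*

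*Proof.* Let $K$ and $E$ be the fields with $q$ and $q^2$ elements. Regard the labels of $\mathcal F$ as elements of $K$, and regard $X$ as a subset of $E$. Fix any bijection between $E$ and $\{0,1\}^{2g}$, so that $\Delta$ is defined on pairs of distinct elements of $E$.

*The construction.* Choose a set $T\subseteq E$ of $\tau$ elements, called *types*. Assign distinct pairs $(\alpha_t,\beta_t)\in K^2$ to the types, and put

$$\pi_t(y)=(y,\alpha_ty+\beta_t),\qquad L_t=\pi_t(K).$$

The sets $L_t$ are distinct lines of the plane $K^2$. Hence any two of them share at most one element.

The new domain is $X\times E$. The new labels are the $q^2$ elements of $K^2$, called *plane labels*, and $2g\tau$ further symbols $[t,c]$ with $t\in T$ and $1\le c\le2g$, called *tags*. For $f\in\mathcal F$, $t\in T$, and $s\in E$, define

$$f_{t,s}(x,z)=\begin{cases}\pi_t(f(x)),&\text{if } z-tx=s,\\[2pt] [\,t,\ \Delta(z-tx,\,s)\,],&\text{otherwise.}\end{cases}$$

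Let $\mathcal F'$ be the class of all these functions.

*The density.* The function $f_{t,s}$ takes some tag as a value, and that tag determines $t$. It takes plane labels exactly at the points $(x,s+tx)$, and these determine $s$. The first components of its values at those points determine $f$. Thus $|\mathcal F'|=\tau q^2|\mathcal F|$, which gives the stated density.

*The edges of a pair graph.* Fix distinct points $(x,z)$ and $(x',z')$, and let $\Gamma$ be the pair graph of $\mathcal F'$ at these points. Put

$$u_t=z-tx,\qquad v_t=z'-tx'.$$

The equation $u_t=v_t$ reads $z-z'=t(x-x')$. It has no solution $t$ if $x=x'$, and at most one otherwise. If some type solves it, call that type $t_0$. Call all other types *ordinary*. For an ordinary type $t$, let $c_t=\Delta(u_t,v_t)$, and call the tag $h_t=[t,c_t]$ a *hub*.

For an ordinary type $t$, the edge contributed by $f_{t,s}$ is as follows.

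(a) If $s=u_t$, it is $(p,h_t)$ for some $p\in L_t$.

(b) If $s=v_t$, it is $(h_t,p)$ for some $p\in L_t$.

(c) If $s\notin\{u_t,v_t\}$, then by Lemma 4 it is $([t,a],[t,a])$ with $a<c_t$, or $(h_t,[t,a])$ with $a>c_t$, or $([t,a],h_t)$ with $a>c_t$.

If $t_0$ exists, the edge contributed by $f_{t_0,s}$ is as follows.

(d) If $s=u_{t_0}$, it is $(\pi_{t_0}(f(x)),\pi_{t_0}(f(x')))$. Both of its ends lie on $L_{t_0}$.

(e) If $s\ne u_{t_0}$, it is $([t_0,a],[t_0,a])$ for some $a$.

*There is no 4-cycle.* The list shows that a tag which is not a hub has degree at most 1, on either side of $\Gamma$. Hence a 4-cycle can contain only plane labels and hubs. The list also shows that no two hubs are adjacent, not even the left and right copies of the same hub.

Suppose a 4-cycle contains a hub $h_t$. Its two neighbors on the cycle are then distinct plane labels $p,p'$, and they lie on $L_t$ by (a) and (b). The fourth vertex is on the same side as $h_t$ and is adjacent to both $p$ and $p'$.

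- If it is a hub $h_{t'}$, then $t'\neq t$ and $p,p'\in L_{t'}$.
- If it is a plane label, then both of its cycle edges are of kind (d). So $p,p'\in L_{t_0}$, and $t_0\ne t$ because $t$ is ordinary.

In either case two distinct lines share two elements, which is impossible.

Therefore a 4-cycle consists of plane labels only, and all its edges are of kind (d). Then $x\ne x'$, and applying $\pi_{t_0}^{-1}$ gives a 4-cycle in the pair graph of $\mathcal F$ at $(x,x')$. This contradicts the assumption that $\mathcal F$ is square-free. ∎

### 2.4. Proof of the Lower Bound

We iterate Lemma 5, each time spending up to half of the labels on tags.

**LEMMA 6.** *For every integer $r\ge1$ there is a square-free class of at least two functions, with at most $2^r$ labels and on at most $4^r$ points, whose density is at least $4^{r-1}/(16r)^{\log r}$.*

*Proof.* For $r\le2$, take all $2^r$ functions on a single point.

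Let $r\ge3$, and put

$$g=\lfloor(r-1)/2\rfloor,\qquad q=2^g,\qquad \tau=\lfloor2^{r-2}/g\rfloor .$$

Then $1\le g\le r/2$ and $2^{r-2}\le q^2\le2^{r-1}$. Since $2^{r-2}\ge g$, we have $1\le\tau\le q^2$ and $\tau\ge2^{r-2}/(2g)\ge2^{r-2}/r$.

Apply Lemma 5 to the class given by the induction hypothesis for $g$. The new class has at most $q^2+2g\tau\le2^r$ labels, and its domain has at most $q^4\le4^r$ points. Since $0\le\log g\le\log r-1$, its density is at least

$$\tau\cdot\frac{q^2/4}{(16g)^{\log g}}\ \ge\ \frac{2^{r-2}}{r}\cdot\frac{2^{r-4}}{(16r)^{\log r-1}}\ =\ \frac{4^{r-1}}{(16r)^{\log r}} .$$

This completes the induction. ∎

The passage to larger domains and dimensions is routine.

**LEMMA 7.** *Let $\mathcal F$ be a square-free class of at least two functions on $\mu$ points, with density $\rho$ and at most $k$ labels. If $m\ge d\mu$, then $G_{\Psi_N}(m,d)\ge(\rho m/4d)^d$.*

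*Proof.* Let $j=\lfloor m/(d\mu)\rfloor$, so that $j\ge m/(2d\mu)$, and fix $f_0\in\mathcal F$. Take $j$ disjoint copies of the domain. Let $\mathcal H$ consist of the functions that agree with some member of $\mathcal F$ on one copy and with $f_0$ on all the others. Then

$$|\mathcal H|=1+j(|\mathcal F|-1)\ge j|\mathcal F|/2\ge\rho m/4d .$$

Two points in the same copy have the same pair graph as in $\mathcal F$. For points $x,x'$ in different copies, every edge has left end $f_0(x)$ or right end $f_0(x')$. A 4-cycle would contain an edge with neither property. So $\mathcal H$ is square-free.

Now take the product $\mathcal H^d$ on $d$ disjoint domains, and add constant coordinates to reach length $m$. A shattered set contains no constant coordinate, and it contains at most one coordinate from each factor. Hence the product has Natarajan dimension at most $d$. ∎

*Proof of Theorem 3.* Take $r=\lfloor\log k\rfloor$ in Lemma 6. The resulting class has at most $k$ labels and at most $k^2$ points. Since $2^r>k/2$, its density is at least $k^2/(16\Lambda(k))$. Now apply Lemma 7. ∎

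Thus distinguishers that define the same learnable classes can have quite different growth functions. In fact every intermediate exponent occurs.

**COROLLARY 8.** *For each $\alpha\in[1,2]$ there are distinguishers $\Psi$, one for each $k$, such that*

$$G_\Psi(m,d)=\left(mk^{\alpha+o(1)}/d\right)^d$$

*as $k\to\infty$, uniformly for $d\ge1$ and $m\ge dk^2$.*

*Proof.* Let $j=\lceil k^{\alpha/2}\rceil$. Let $\Psi$ contain one Natarajan map for each pair of labels below $j$, and the $\{0,1\}$-valued indicator of each remaining label.

Consider a set of at least two labels, of which $a$ are below $j$ and $b$ are not. It is split by $\binom a2+b\ge a+b-1$ of these maps. So $\Psi$ is a distinguisher, and Lemma 1 applies with $W=\binom j2+k-j=O(k^\alpha)$.

For sets of vectors that use only labels below $j$, the $\Psi$-dimension equals the Natarajan dimension. Theorem 3 with $j$ labels therefore gives the lower bound. ∎

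## 3. APPLICATIONS TO LEARNING

### 3.1. Metric Entropy

Let $D$ be a distribution on the domain. A class is *$\varepsilon$-separated* if $D\{x:f(x)\ne f'(x)\}\ge\varepsilon$ for all distinct members $f,f'$. As in [1], we assume that all sets encountered are measurable. Let $M(\varepsilon,k,d)$ be the supremum, over all domains and distributions, of the size of a finite $\varepsilon$-separated class with $k$ labels and Natarajan dimension at most $d$.

**THEOREM 9.** *Let $d\ge1$, $0<\varepsilon<1$, and $b=\lceil\log(k^2/\varepsilon)\rceil$. If $\varepsilon b\le k^{-2}$, then*

$$\left(\frac{k^2}{512\,\Lambda(k)\,\varepsilon b}\right)^d\le M(\varepsilon,k,d)\le\left(\frac{10k^2}{\varepsilon}\ln\frac{5k^2}{\varepsilon}\right)^d .$$

*Proof.* The upper bound is Dudley's sampling argument [4]. Take $M$ functions that are $\varepsilon$-separated. We may assume $\ln M\ge d$. Draw $m=\lceil2\ln M/\varepsilon\rceil$ points from $D$, and note that $d\le m\le3\ln M/\varepsilon$. Since $\binom M2(1-\varepsilon)^m<1$, some such sample distinguishes all $M$ functions.

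Put $R=M^{1/d}$ and $B=5k^2/\varepsilon$. Then (1) gives $R\le B\ln R$. Since $\ln R\le\sqrt R$, we get $R\le B^2$, and hence $R\le2B\ln B$.

For the lower bound, let $\mu=\lfloor1/(\varepsilon b)\rfloor$, so that $\mu\ge k^2$. By Theorem 3 and (1), there is a square-free class $\mathcal F$ on $\mu$ points whose size $N$ satisfies

$$\frac{k^2}{128\,\Lambda(k)\,\varepsilon b}\le N\le1+\mu\binom k2\le2^b .$$

Each member of $\mathcal F^d$ differs in at most $d/b$ factors from at most $2^dN^{d/b}\le4^d$ members. The greedy choice of Gilbert [7] therefore yields at least $(N/4)^d$ members, any two of which differ in more than $d/b$ factors. Under the uniform distribution on the $d\mu$ points, any two of them disagree with probability more than $1/(b\mu)\ge\varepsilon$. As in Lemma 7, their Natarajan dimension is at most $d$. ∎

For example, if $\varepsilon=k^{-c}$ with $c>2$ fixed, then as $k\to\infty$,

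$$\log M(\varepsilon,k,d)=d\log(1/\varepsilon)+(2+o(1))\,d\log k .$$

For a total distinguisher, the same sampling argument and Corollary 2 give an upper bound with $1+o(1)$ in place of $2+o(1)$.

### 3.2. Prediction with Logarithmic Loss

Suppose a learner is shown points $x_1,\dots,x_m$ in advance. Their labels under an unknown $f\in\mathcal F$ are then revealed one at a time. Before each label the learner announces a distribution $p_i$ on $\{0,\dots,n\}$, and it pays $-\log p_i(f(x_i))$.

**COROLLARY 10.** *For $m\ge dk^2$, the largest minimax total loss over all classes of Natarajan dimension at most $d$ and all sequences of $m$ points is*

$$d\log(m/d)+(2+o(1))\,d\log k,$$

*where the $o(1)$ term tends to 0 as $k\to\infty$, uniformly in $m$ and $d$.*

*Proof.* Let $S$ be the set of labelings of the sequence by $\mathcal F$. It is well known [13] that the minimax loss is $\log|S|$. Indeed, a strategy defines a distribution on label sequences, and this distribution gives some member of $S$ probability at most $1/|S|$. The uniform distribution on $S$ attains that value. Theorem 3 now gives the result. ∎

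## 4. CONCLUSIONS AND OPEN PROBLEMS

We have shown that inequality (1) has the right exponent of $k$ for every value of the Natarajan dimension. By Corollary 2, the excess over the exponent 1 is possible only because the maps in $\Psi_N$ may take the value $*$.

Three questions remain. First, we do not know whether the factor $\Lambda(k)$ in Theorem 3 can be replaced by a constant. It arises because each of about $\log\log k$ steps spends a logarithmic number of tags on every line.

Second, our lower bound requires $m\ge dk^2$. Some restriction is necessary, since for $m=3$ and $d=1$ the exponent is at most $7/4$ [6]. We do not know how small the domain can be.

Third, our results concern the growth function and the quantities it determines. They do not settle how the optimal PAC sample complexity depends on $k$ at a given Natarajan dimension.

## REFERENCES

1. S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long, Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions, *J. Comput. System Sci.* **50** (1995), 74–86.
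2. R. S. Coulter, R. W. Matthews, and C. Timmons, Planar polynomials and an extremal problem of Fischer and Matoušek, arXiv:1702.01357, 2017.
3. A. Daniely and S. Shalev-Shwartz, Optimal learners for multiclass problems, *in* "Proceedings, 27th Conference on Learning Theory, 2014."
4. R. M. Dudley, Central limit theorems for empirical measures, *Ann. Probab.* **6** (1978), 899–929.
5. P. Erdős, A. Hajnal, and R. Rado, Partition relations for cardinal numbers, *Acta Math. Acad. Sci. Hungar.* **16** (1965), 93–196.
6. P. Fischer and J. Matoušek, A lower bound for families of Natarajan dimension $d$, *J. Combin. Theory Ser. A* **95** (2001), 189–195.
7. E. N. Gilbert, A comparison of signalling alphabets, *Bell System Tech. J.* **31** (1952), 504–522.
8. S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, An optimal Sauer lemma over $k$-ary alphabets, arXiv:2604.12952, 2026.
9. D. Haussler and P. M. Long, A generalization of Sauer's lemma, *J. Combin. Theory Ser. A* **71** (1995), 219–240.
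10. B. K. Natarajan, On learning sets and functions, *Mach. Learning* **4** (1989), 67–97.
11. R. Samei, B. Yang, and S. Zilles, Generalizing labeled and unlabeled sample compression to multi-label concept classes, *in* "Proceedings, 25th International Conference on Algorithmic Learning Theory, 2014."
12. N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* **13** (1972), 145–147.
13. Yu. M. Shtarkov, Universal sequential coding of single messages, *Problems Inform. Transmission* **23** (1987), 175–186.
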